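# Safe Paths in Hostile Corridors: PSPACE-Completeness on a Line with Speed-Two Obstacles and on Two Rows with Unit-Speed Obstacles

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the Path Planning in Hostile Environments (PPHE) problem of Banfi, Shree, and Campbell on very narrow graphs, with the deadline written in binary. We prove that deciding whether the agent can reach its goal with certainty is PSPACE-complete on a line graph. This holds for deterministic obstacles that patrol back and forth at up to two edges per step, never share a vertex, and intercept only on contact. If the obstacles are no faster than the agent, the question is decidable in polynomial time on lines, circles, and trees. It becomes PSPACE-complete again on a grid with two rows, with interception range one. The hardness results also cover survival with non-zero probability. Under the Strong Exponential Time Hypothesis, they show that the linear dependence on the deadline in the known pseudo-polynomial algorithm cannot be reduced to a smaller power.

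## 1. Introduction

Banfi, Shree, and Campbell (2020), henceforth BSC, consider an agent that crosses a graph patrolled by obstacles with known Markovian motion. The agent has a deadline and wants to maximize its probability of survival. BSC prove NP-hardness on rectangular grids and conjecture PSPACE-hardness. They also study two limit cases, survival with probability one and survival with positive probability. They place both in PSPACE, and for the first they give a pseudo-polynomial algorithm but no lower bound.

Many patrolled environments, such as fences, perimeters, and corridors, are essentially one-dimensional (Agmon, Kaminka, & Kraus, 2011). BSC ask how the problem changes on lines, circles, and trees, and when the speed or range of the obstacles is limited. A line seems to leave little room for hardness. The agent has one route, and it cannot influence the obstacles. Moreover, a deterministic obstacle has no memory beyond its position, so its period is at most the number of vertices.

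We show that a line is already as hard as an arbitrary graph for both limit cases. For survival with probability one, we also find the speed and the width at which hardness begins.

| Environment | Obstacles' maximum speed | Survivability 1 | Survivability > 0 |
|---|---|---|---|
| line, circle, or tree | 1 | in P | NP-hard |
| line, circle, or tree | 2 | PSPACE-complete | PSPACE-complete |
| grid with any fixed number $h\ge2$ of rows | 1 | PSPACE-complete | PSPACE-complete |

The PSPACE-hard instances contain no randomness and use interception range at most one. They imply the conjecture of BSC.

Section 2 recalls the model and states the results. Section 3 treats unit-speed obstacles on trees and circles. Section 4 discusses earlier work, including the ideas we borrow, and Section 5 concludes. The PSPACE-hardness proofs are in Appendix A.

## 2. Problem Setting

Section 2.1 gives the model, and Section 2.2 describes the special instances we use. Section 2.3 states the theorems, and Section 2.4 comments on them.

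### 2.1 Environment, Agent, and Obstacles

The environment is a connected undirected graph $G=(V,E)$ with $n$ vertices. The agent follows a path $\pi$ from $v_s$ to $v_g$. In each step it waits or crosses one edge, and $\pi[t]$ is its position at time $t$.

A static obstacle $s\in S$ exists with probability $p_s$ and intercepts the agent if it enters a given vertex set. A dynamic obstacle $d\in D$ exists with probability $p_d$. It has an initial distribution on $V$ and moves according to a stochastic matrix $M^d$. It intercepts the agent at time $t\ge1$ if it then lies in a given set $N^d(\pi[t])$. The obstacles are independent.

An obstacle has *speed* at most $a$ if every transition of positive probability covers distance at most $a$. It intercepts *on contact* if $N^d(v)=\{v\}$. It has *range one* if $N^d(v)$ consists of $v$ and its neighbors.

The *survivability* of a path is the probability that no interception occurs. A path is *safe* if its survivability is 1.

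### 2.2 Corridors and Patrols

Let $V=\{0,\dots,n-1\}$ with $n$ even. Vertices $2j$ and $2j+1$ form *column* $j$. We use two graphs on this set.

- The **line** has the edges $\{x,x+1\}$.
- The **ladder** has the edges $\{x,x+2\}$ and $\{2j,2j+1\}$. It is the two-row grid with the even vertices on top and the odd vertices at the bottom.

A **patrol** of even length $\lambda\le n$ is an obstacle that surely exists, starts at a known vertex, and follows the cycle
$$0,\,2,\,4,\,\dots,\,\lambda-2,\ \lambda-1,\,\lambda-3,\,\dots,\,1,\ 0 .$$
On the line it travels back and forth at speed two. On the ladder it walks around a rectangle at speed one.

**Example 1.** *Place four patrols of length 8 on vertices 1, 2, 5, 6 of the line with eight vertices. The occupied vertices are marked below.*

```
vertex   0 1 2 3 4 5 6 7
t even   . # # . . # # .
t odd    # . . # # . . #
```

*An agent that starts at vertex 3 must alternate between 3 and 2. It survives, but it never leaves its column.*

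### 2.3 Decision Problems and Complexity Results

Each of the following problems of BSC takes an instance $\langle G,S,D,v_s,v_g,T\rangle$, with $T$ in binary.

**Problem 1 (PPHE-D).** *Given also a threshold $\bar p$, is there a path of at most $T$ steps with survivability at least $\bar p$?*

**Problem 2 (PPHE-D0).** *Is there a path of at most $T$ steps with positive survivability?*

**Problem 3 (PPHE-D1).** *Is there a safe path of at most $T$ steps?*

We use three results of BSC.

- PPHE-D1 can be decided in time $O(|V||S|+|V|^2T|D|)$ (their Theorem 3).
- PPHE-D and PPHE-D0 are in NP, and PPHE-D1 is in P, if $T\le|V|$ or if every dynamic obstacle surely stops within $|V|$ steps (their Theorem 4).
- PPHE-D0 and PPHE-D1 are in PSPACE (their Theorems 5 and 6).

Our main results show that the last two upper bounds are tight on corridors.

**Theorem 1.** *PPHE-D1 and PPHE-D0 are PSPACE-complete, and PPHE-D is PSPACE-hard, even when all of the following hold:*

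1. *$G$ is a line;*
2. *there are no static obstacles, and every dynamic obstacle is a patrol, hence deterministic and of speed at most two;*
3. *interception is on contact;*
4. *no two obstacles ever occupy the same vertex at the same time.*

**Theorem 2.** *The same conclusions hold when all of the following hold:*

1. *$G$ is a ladder;*
2. *there are no static obstacles, and every dynamic obstacle is a patrol, hence deterministic and of speed one;*
3. *every obstacle has range one;*
4. *no two obstacles ever occupy the same vertex at the same time.*

The reductions also limit how far the pseudo-polynomial algorithm can be improved. The Strong Exponential Time Hypothesis (SETH; Impagliazzo & Paturi, 2001) implies that, for every $\varepsilon>0$, satisfiability of a CNF formula $\varphi$ with $m$ variables cannot be decided in time $2^{(1-\varepsilon)m}|\varphi|^{O(1)}$.

**Theorem 3.** *Assume SETH, and let $\varepsilon>0$. No algorithm decides PPHE-D1 in time $T^{1-\varepsilon}(|V|+|D|)^{O(1)}$, even on the instances of Theorem 1 or on those of Theorem 2.*

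These three theorems are proved in Appendix A. The next one shows that, for PPHE-D1, neither the speed in Theorem 1 nor the number of rows in Theorem 2 can be lowered, unless P = PSPACE.

**Theorem 4.** *PPHE-D1 is in P if $G$ is a tree or a circle and all dynamic obstacles have speed at most one. The obstacles may be random and may have arbitrary interception functions.*

This tractability does not extend to the other two problems, unless P = NP.

**Theorem 5.** *PPHE-D0 and PPHE-D are NP-complete on lines with $T\le|V|$, even for unit-speed obstacles that intercept on contact and are random only in their initial position.*

### 2.4 Remarks

#### 2.4.1 Circles and taller grids

To turn a line into a circle, join its ends through a new vertex and put on it a motionless, surely existing obstacle that intercepts on contact. To turn a ladder into a taller grid, fill the third row with such obstacles. Since a line is a tree, this gives the remaining entries of the table in Section 1.

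#### 2.4.2 Comparison with the ten conditions of BSC

Theorem 1 of BSC proves NP-hardness under ten restrictions. Our ladder instances satisfy eight of them. The exceptions are their Conditions (4) and (9), that obstacles stop within $|V|$ steps and that $T\le|V|$. Either one alone puts all three problems in NP. Our line instances drop only one more restriction, Condition (3) on speed.

#### 2.4.3 Approximations and integer programs

In Theorems 1 and 2, every path has survivability 0 or 1. Approximating the optimum within any factor, or within an additive error below $1/2$, is therefore PSPACE-hard as well. Feasibility of a mixed-integer linear program is in NP. Hence the pseudo-polynomial programs of BSC for the limit cases cannot be replaced by programs constructible in polynomial time, unless NP = PSPACE.

## 3. Limit Cases on Trees and Circles

This section proves the two results about unit-speed obstacles.

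### 3.1 Survivability 1

*Proof of Theorem 4.* Put $q=2$ for a tree and $q=2n$ for a circle. Fix an obstacle, and consider the directed graph of its transitions of positive probability. Every simple cycle of this graph has length dividing $q$.

Let $A_t$ be the set of vertices that the obstacle occupies with positive probability at time $t$. A walk of length $t\ge n$ contains a simple cycle. Repeating that cycle lengthens the walk by exactly $q$, so $A_t\subseteq A_{t+q}$. The chain $A_n\subseteq A_{n+q}\subseteq\cdots$ therefore has two equal consecutive terms among its first $n+1$. Since $A_t$ determines $A_{t+1}$, we have $A_t=A_{t+q}$ for all $t\ge t_0=n(q+1)$.

A path is safe exactly when, at each time, it avoids the vertices where interception has positive probability. These forbidden sets have period $q$ from time $t_0$ on. A shortest safe path thus repeats no pair $(\pi[t],\,t\bmod q)$ from then on, and it has at most $t_0+nq$ steps. It suffices to run the pseudo-polynomial algorithm with deadline $\min\{T,\ n(2q+1)\}$. □

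### 3.2 Non-Zero Survivability

*Proof of Theorem 5.* Membership in NP follows from $T\le|V|$. Satisfiability is NP-complete for CNF formulas with two or three literals per clause and at most three occurrences per variable (Tovey, 1984). After eliminating pure literals, we may assume that every variable occurs with both signs.

Arrange the literal occurrences on positions $1,\dots,L$. The occurrences of each variable are consecutive, alternate in sign, and are followed by an unused position. Two occurrences are then adjacent exactly when they contradict each other. So the formula is satisfiable exactly when some set of pairwise non-adjacent positions meets every clause.

Put $T=2L+2$ and take the line on $\{-T,\dots,L+1\}$, with $v_s=0$ and $v_g=L+1$. For each clause, create a surely existing obstacle that starts at a uniformly random position of that clause. It walks left at unit speed and stops at the end of the line. If it starts at $i$, it meets the agent at time $t\le T$ exactly when $t+\pi[t]=i$.

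The quantity $t+\pi[t]$ starts at 0, ends above $L$, and grows by 0, 1, or 2 per step. The positions it skips are therefore pairwise non-adjacent. Conversely, by waiting and moving right, the agent can skip any such set within $L+1$ steps and then reach the goal by time $T$.

Survivability is positive exactly when every clause has a skipped position. In that case it is at least $3^{-|D|}$, which we take as the threshold for PPHE-D. □

## 4. Related Work

The closest earlier lower bounds are due to Sutner and Maass (1988). They prove PSPACE-completeness of path existence in time-dependent graphs. For continuous motion among time-dependent obstacles, they prove PSPACE-hardness in two dimensions and NP-hardness in one. BSC point out that the very long periods in that work stand in the way of a transfer to PPHE. Theorem 1 gives PSPACE-hardness in one dimension, in the discrete model of BSC, with all periods bounded by the size of the graph.

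In the literature on temporal graphs, Austin, Mazzocchi, Bose, and Totzke (2024) show that reachability is PSPACE-complete when the availability of edges is described by existential Presburger formulas. With explicitly listed periods, Arrighi et al. (2022) prove hardness of choosing a departure time that permits a fast traversal. Erlebach et al. (2024) show that a cop and robber game with such periods is NP-hard on cycles and belongs to PSPACE. In these models each edge has its own timetable. Here, every blocked vertex must lie on the trajectory of an obstacle that sweeps the agent's whole route.

Two recent planning models have other sources of hardness. Kaczmarczyk et al. (2026) route many agents past hazards that need time to reactivate, and prove NP-hardness on trees. Kemisetti, Shperberg, and Sung (2026) derive PSPACE-hardness from the Canadian Traveller Problem, where the agent makes observations as it moves. Our PSPACE-hard instances have one agent and nothing to observe.

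Lemma 1 below builds on known ideas. Beame, Cook, and Hoover (1986) recover a number from its residues in logarithmic depth. Cai and Furst (1991) describe PSPACE by long sequences of simple steps that pass little information to one another. Göller and Lohrey (2013) combine ideas of these two kinds to prove lower bounds for one-counter processes. The evaluation of deep formulas by reachability in narrow planar grids appears in Barrington, Lu, Miltersen, and Skyum (1998). Our main addition is the realization of such a computation by memoryless, non-colliding patrols on one or two rows.

## 5. Conclusions

Restricting PPHE to a corridor does not by itself make the limit cases easier. Both are PSPACE-complete on a line with speed-two obstacles and on two rows with unit-speed obstacles. Survival with probability one becomes tractable when the speed is one and the graph is a tree or a circle.

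Two questions remain. First, for unit-speed obstacles on a line and a binary deadline, we have placed PPHE-D0 only between NP and PSPACE. Second, Theorem 2 uses range one, and we do not know whether it holds for non-colliding obstacles that intercept on contact.

## Appendix A. Proofs of the PSPACE-hardness Results

We reduce from the following PSPACE-complete problem (Stockmeyer & Meyer, 1973).

**QBF**
INSTANCE: a formula $\Phi=Q_1z_1\cdots Q_mz_m\,\varphi(z_1,\dots,z_m)$, with $Q_j\in\{\exists,\forall\}$ and $\varphi$ in CNF.
QUESTION: is $\Phi$ true?

The computation is carried out by the set of positions that the agent could have reached safely. We first evaluate $\Phi$ on a row of Boolean registers that communicate only with their neighbors. We then encode the registers by gates that open and close, so that a register holds 1 when its gate is reachable. Finally, we build the gates from patrols. A regular stream of patrols confines the agent, as in Example 1. From time to time an extra obstacle sweeps the corridor, and the agent can dodge it only where it meets a gap in the opposite stream.

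### Register Programs

A *program* has Boolean registers $X_1,\dots,X_k$. Initially one register, different from $X_k$, holds 1, and all others hold 0. There are two kinds of action:

- $\mathrm{pour}(i,j)$, allowed when $|i-j|=1$, sets $X_j\leftarrow X_j\vee X_i$;
- $\mathrm{clear}(i)$ sets $X_i\leftarrow0$.

The program is a finite list of instructions, executed repeatedly in *passes* $c=0,1,2,\dots$. An instruction consists of an action and a *test* "$c\bmod p\in A$", with $p$ in unary. The action is performed when the test holds. Constant conditions and negations of tests are again tests.

**Lemma 1.** *From $\Phi$ one can construct in polynomial time a program with the following properties. If $\Phi$ is true, $X_k$ becomes 1 during the first $2^m$ passes. If $\Phi$ is false, $X_k$ never becomes 1.*

*Proof.* We first allow the condition of an instruction to be any $\wedge,\vee$-formula over tests. Step 3 removes this extension.

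*Step 1: reading the pass number.* For $c<2^m$, let $z_1,\dots,z_m$ be the binary digits of $c$, most significant first. We express them as formulas over tests.

Let $p_1,\dots,p_m$ be the first $m$ primes, and let $M\ge2^m$ be their product. Let $e_i(c)\in[0,M)$ be congruent to $c$ modulo $p_i$ and to 0 modulo the other primes. It depends only on $c\bmod p_i$, so each of its binary digits is a test. Exactly one of the numbers
$$e_1(c)+\dots+e_m(c)-hM,\qquad h=0,\dots,m-1,$$
lies in $[0,2^m)$, and that number is $c$.

Each is a sum of $m+1$ integers of polynomial length. Carry-save addition followed by one carry-lookahead addition computes it, in two's complement, by a circuit of fan-in two and depth $O(\log m)$. Selecting the sum that lies in $[0,2^m)$ adds depth $O(\log m)$. Unfolding this circuit and pushing negations to the inputs gives the required formulas in polynomial time.

*Step 2: evaluating $\Phi$.* Take registers in the order
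$$L_1,\dots,L_m,\ W,\ R_m,\dots,R_1,\ Z,$$
with $W=1$ initially. The macro $\mathrm{copy}(X,X')$ pours from neighbor to neighbor, from $X$ to $X'$, and then clears the registers strictly between them. If those registers were 0, its only effect is $X'\leftarrow X'\vee X$. The macro $\mathrm{move}(X,X')$ does the same and then clears $X$. One pass consists of the following lines.

1. For each existential $j$, in increasing order: if $z_j=\dots=z_m=0$, do $\mathrm{copy}(W,L_j)$.
2. If $\varphi(z)$ is false, clear $W$.
3. For each existential $j$, in decreasing order:
   - if $z_j=\dots=z_m=1$, do $\mathrm{move}(R_j,W)$;
   - if $z_j=0$ and $z_{j+1}=\dots=z_m=1$, do $\mathrm{move}(W,R_j)$ and then $\mathrm{move}(L_j,W)$.
4. If $z_1=\dots=z_m=1$, do $\mathrm{move}(W,Z)$.

During passes $0,\dots,2^m-1$, lines 1–3 perform exactly the actions of the following recursion, called on the empty string. For a string $a$ of length $m$, $\mathrm{Eval}(a)$ clears $W$ if $\varphi(a)$ is false. For $a$ of length $j-1<m$, it performs
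$$\mathrm{Eval}(a0);\ \mathrm{Eval}(a1)$$
if $Q_j=\forall$, and
$$\mathrm{copy}(W,L_j);\ \mathrm{Eval}(a0);\ \mathrm{move}(W,R_j);\ \mathrm{move}(L_j,W);\ \mathrm{Eval}(a1);\ \mathrm{move}(R_j,W)$$
if $Q_j=\exists$.

Let $\Phi_a$ be the truth value of $\Phi$ with its first $j-1$ variables fixed to $a$. Suppose that $L_i=R_i=0$ for all $i\ge j$ when $\mathrm{Eval}(a)$ starts. By downward induction on $j$, its only net effect is $W\leftarrow W\wedge\Phi_a$. Indeed, each macro crosses only registers holding 0. The universal case produces $W\wedge\Phi_{a0}\wedge\Phi_{a1}$, and the existential case produces $(W\wedge\Phi_{a0})\vee(W\wedge\Phi_{a1})$.

Thus $Z$ stays 0 until line 4 of pass $2^m-1$, where it receives the value of $\Phi$. If that value is false, all registers are now 0, and no later action can change this.

*Step 3: removing the formulas.* Let $F$ be a formula with at most $|i-j|$ leaves. We construct a sequence $\mathrm{send}(i,j,F)$ of ordinary instructions. If the registers strictly between $i$ and $j$ are 0, its only net effect is $X_j\leftarrow X_j\vee(X_i\wedge F)$.

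- If $F$ is a test, perform $\mathrm{copy}(X_i,X_j)$ under that test.
- If $F=F_1\vee F_2$, perform $\mathrm{send}(i,j,F_1)$ and then $\mathrm{send}(i,j,F_2)$.
- If $F=F_1\wedge F_2$, choose $h$ between $i$ and $j$ with $|i-h|$ equal to the number of leaves of $F_1$. Perform $\mathrm{send}(i,h,F_1)$, $\mathrm{send}(h,j,F_2)$, and $\mathrm{clear}(h)$.

Correctness follows by induction on $F$. The sequence has $O(|i-j|^2)$ instructions and never clears $X_j$.

Let $b$ bound the number of leaves of the conditions in Step 2. Place the registers of that step at indices $2b,4b,6b,\dots$, with $Z$ last, and fill the other indices with registers holding 0. A pour under condition $F$ becomes one send. Clearing register $i$ under condition $F$ becomes
$$\mathrm{send}(i,i+b,\neg F);\ \mathrm{clear}(i);\ \mathrm{send}(i+b,i,\mathrm{true});\ \mathrm{clear}(i+b).$$
The added registers return to 0 after every simulated instruction. Since $Z$ is never cleared, it cannot hold 1 temporarily during a simulation. □

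### Gate Schedules

A *gate schedule* assigns a set $Y_r\subseteq\{1,\dots,w\}$ of open gates to every *round* $r\in\mathbb Z$. It is given by a partition of $\mathbb Z$ into residue classes, with moduli in unary, and one set of gates for each class.

A *$\delta$-walk* is a finite sequence $y_0,y_1,\dots$ with $y_r\in Y_r$ and $|y_{r+1}-y_r|\le\delta$. Our patrols will confine the agent only approximately, so we need schedules that tolerate a large value of $\delta$.

**Lemma 2.** *Let the program of Lemma 1 have $k$ registers, and put $\kappa=k+1$. Given $\Delta\ge4$, one can construct in time polynomial in $|\Phi|$ and $\Delta$ a gate schedule, a gate $y^*\le w-3\Delta$, and a number $P$. Both $w$ and $P$ are polynomially bounded, and:*

- *(a) $|Y_r|\le\kappa$ and $Y_r\subseteq[3\Delta,w]$ for every $r$;*
- *(b) if $\Phi$ is true, some 1-walk starts at $y^*$ and reaches $w$ by round $2^mP$;*
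- *(c) if $\Phi$ is false, every $\Delta$-walk that starts within distance $\Delta$ of $y^*$ stays at or below $w-2\Delta$.*

*Proof.* Put $H=3\Delta$ and $w=kH$. Call $iH$ the *home* of register $i$. Let $B$ be the set of homes, and let $y^*$ be the home of the register that initially holds 1.

Each instruction takes $H$ rounds, numbered $a=0,\dots,H-1$. If its test fails, the open set is $B$ throughout. Otherwise:

- for $\mathrm{clear}(i)$, the open set is $B$ when $a=0$ and $B\setminus\{iH\}$ afterwards;
- for $\mathrm{pour}(i,j)$, it is $B$ together with the *moving gate* $iH+(j-i)a$.

Let $P$ be the number of rounds in a pass. For $0\le\rho<P$, the set $Y_{cP+\rho}$ depends only on $\rho$ and $c\bmod p$, where $p$ is the modulus of the instruction containing round $\rho$. The classes $cP+\rho$ modulo $pP$, for $0\le c<p$ and all $\rho$, give the required partition. Property (a) is immediate.

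Fix $1\le\delta\le\Delta$. We claim that, at the start of each instruction, the gates reachable by $\delta$-walks from $y^*$ are exactly the homes of the registers holding 1. A walk can remain at an open home, and it cannot jump between two homes. This proves the inductive step for a failed test and for a clear.

During $\mathrm{pour}(i,j)$, the homes other than $iH$ and $jH$ are at distance at least $H$ from the moving gate, so they are unaffected. There are three cases.

- If $X_i=1$, a walk can remain at $iH$ or follow the moving gate to $jH$.
- If $X_i=X_j=0$, no walk reaches either home or the moving gate.
- If $X_i=0$ and $X_j=1$, a walk can board the moving gate only once it is within $\Delta$ of $jH$. From then on that gate is at least $2\Delta$ from $iH$, so $iH$ remains unreachable.

This proves the claim, and (b) follows.

For (c), the walk must start at $y^*$, because $Y_0=B$. Since $X_k$ is never 1, the walk is never at $w$ when an instruction starts or ends. It can then pass above $(k-1)H$ only in the third case with $i=k$. There it stays at or below $(k-1)H+\Delta=w-2\Delta$. □

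The bound $\kappa$ does not depend on $\Delta$. We may therefore choose $\Delta$ as a function of $\kappa$.

### From Slots to Patrols

Give every vertex, at every time, an integer *slot*:
$$\mathrm{slot}(2j,t)=t-j,\qquad \mathrm{slot}(2j+1,t)=t+j+1 .$$
At a fixed time, vertices $0,\dots,\lambda-1$ have distinct slots modulo $\lambda$. The slot of a patrol of length $\lambda$ stays constant as it moves, except that it grows by $\lambda$ at the far turn. Hence each residue class modulo $\lambda$ defines a patrol, which occupies a vertex $x<\lambda$ at time $t$ exactly when $\mathrm{slot}(x,t)$ belongs to that class.

For an even number $\Lambda$, call the interval of slots $[r\Lambda,(r+1)\Lambda)$ *frame* $r$.

**Lemma 3.** *Fix a gate schedule and a polynomially bounded even $\Lambda$. Let $O\subseteq\mathbb Z$ be a set whose pattern within frame $r$ is a polynomial-time function of $Y_r$ alone. One can construct in polynomial time a set of patrols that never share a vertex, such that a vertex $x<\Lambda$ is occupied at time $t$ exactly when $\mathrm{slot}(x,t)\in O$.*

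*Proof.* For each class $a$ modulo $q$ of the schedule, and each $\tau\in O$ in frame $a$, take the patrol defined by the class $\tau$ modulo $q\Lambda$. These classes partition $O$. This gives the stated occupancy, and two patrols on the same vertex would have a common slot, which is impossible. Take $n$ to be the greatest patrol length. □

### Proof of Theorem 1

Apply Lemma 2 with $\Delta=16\kappa+8$. Put
$$\Lambda=12w,\qquad s_r=r\Lambda+6w,\qquad \gamma_r=s_r+4w+1 .$$
The *gaps* of frame $r$ are the odd slots $\gamma_r$ and $s_r\pm(2y+1)$ for $y\in Y_r$. Let $O$ consist of all odd slots that are not gaps, together with the even slots $s_r$. Build the patrols by Lemma 3. Set
$$v_s=2y^*+(y^*\bmod2),\qquad v_g=2w,\qquad T=(2^mP+1)\Lambda .$$
In columns up to $w$, the agent is safe exactly when its slot is outside $O$. Its slot at time 0 is also outside $O$.

**If $\Phi$ is true.** Take the 1-walk $y_0,\dots,y_R=w$ of Lemma 2(b). Say that the agent *rests* in column $y$ if at time $t$ it occupies $2y+((t+y)\bmod2)$. A resting agent always has an even slot, so only the slots $s_r$ threaten it. Slot $s_r$ appears in columns up to $w$ only at times in $[s_r-w-1,\ s_r+w]$. We keep the agent in column $y=y_r$ throughout this interval.

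Resting there, it would meet $s_r$ twice.

- At time $s_r-y-1$ it would be on $2y+1$. It stays on $2y$ instead, where the slot is the gap $s_r-(2y+1)$.
- At time $s_r+y$ it would be on $2y$. It stays on $2y+1$ instead, where the slot is the gap $s_r+(2y+1)$.

Suppose next that $\{y_r,y_{r+1}\}=\{y-1,y\}$, and put $t=\gamma_r-y$. At times $t-1$ and $t+1$, the resting positions in these two columns are $2y-1$ and $2y$. At time $t$, vertex $2y-1$ has slot $\gamma_r$ and is free. The agent can therefore change columns through it, in either direction. These three times lie after the interval for $s_r$ and before the interval for $s_{r+1}$.

The agent thus follows the whole walk and enters column $w$ at $v_g$ before time $T$.

**If $\Phi$ is false.** Suppose that a safe path $\pi$ of any length reaches $v_g$, and stop it at its first arrival. Define
$$\alpha(t)=2t-\pi[t],\qquad \beta(t)=2t+\pi[t].$$
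Each of these grows by 1, 2, or 3 per step. The agent's slot is $\alpha/2$ on an even vertex and $(\beta+1)/2$ on an odd vertex. In particular, the agent meets each slot at most twice.

*Checkpoints.* Both $s_r-1$ and $s_r$ belong to $O$, so $\beta$ never equals $2s_r-3$ or $2s_r-1$. It starts below $2s_0-2$ and cannot jump by 4. Thus, if it ever reaches or exceeds $2s_r-2$, it takes exactly that value at some time, which we call *checkpoint* $r$.

At this checkpoint the agent is on an even vertex $2y_r$, and the time is $s_r-1-y_r$. Its slot is $s_r-(2y_r+1)$. This slot is odd, so it must be a gap. It lies in frame $r$ below $s_r$, and hence $y_r\in Y_r$.

*Confinement.* The checkpoints divide the path into stretches. The stretch after checkpoint $r$ takes place within the times $[s_r-w-1,\ s_{r+1}]$, so it meets only slots of frames $r$ and $r+1$. The initial stretch meets only frames $-1$ and $0$. Each stretch therefore meets at most $2(2\kappa+1)$ gaps.

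A change of column is a step between vertices $2y-1$ and $2y$. The slots before and after such a step have different parities, so one of them is a gap. Each gap is met at most twice, and each meeting borders at most two steps. A stretch thus contains at most $8(2\kappa+1)=\Delta$ changes of column.

There is at least one checkpoint, since $y^*\le w-3\Delta$. The sequence $(y_r)$ is a $\Delta$-walk that starts within $\Delta$ of $y^*$ and ends within $\Delta$ of $w$. This contradicts Lemma 2(c).

We have shown that a safe path of at most $T$ steps exists exactly when $\Phi$ is true. The construction takes polynomial time, because $T$ is written in binary. All survivabilities are 0 or 1, so the reduction applies to all three problems, with $\bar p=1$ for PPHE-D. Membership of the two limit cases in PSPACE is due to BSC. □

### Proof of Theorem 2

Put
$$g=30\kappa+5,\qquad K=20(12\kappa+6)g+2,$$
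and apply Lemma 2 with $\Delta=K+5$. Let $\Lambda=100w$ and $s_r=r\Lambda+50w$.

To define $O$, start from the multiples of 5 and make two changes in each frame.

- Replace $s_r+5$ and $s_r+10$ by $s_r+3,\ s_r+6,\ s_r+9,\ s_r+12$. We call $s_r+\{0,3,6,9,12,15\}$ the *platoon*.
- For each $y\in Y_r$, delete all slots in the *upper window* $s_r+10y+[0,29]$ and in the *lower window* $s_r-10y+[0,29]$.

By Lemma 2(a), the windows lie inside their frame and away from its ends and its platoon. Each window consists of three blocks of the form $[10i,10i+9]$. This gives two facts.

- **(F1)** Consecutive elements of $O$ differ by an odd number that is at most $g$.
- **(F2)** Each frame contains at most $12\kappa+6$ *irregular* slots, meaning slots at which $O$ differs from $5\mathbb Z$.

Build the patrols by Lemma 3. Let $v_s$ and $v_g$ be the top vertices of columns $5y^*-2$ and $5w-2$, and let $T=(2^mP+1)\Lambda$.

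**Coordinates.** For an agent in column $j$ at time $t$, put $u=t-j$ and $v=t+j+1$. These are the slots of the top and bottom vertices of its column. A step changes $(u,v)$ as follows.

| left | right | wait or change row |
|---|---|---|
| $(+2,\,0)$ | $(0,\,+2)$ | $(+1,\,+1)$ |

Call a slot $a$ *clear* if none of $a-1,a,a+1$ is in $O$. All paths considered below stay in columns less than $10w$, where Lemma 3 applies to the agent's vertex and its neighbors. Since the range is one:

- the top vertex is safe exactly when $u$ is clear and $v\notin O$;
- the bottom vertex is safe exactly when $v$ is clear and $u\notin O$.

This also holds in column 0, where $v=u+1$.

**If $\Phi$ is true.** Say that the agent *rests at gate* $y$ if its row and the pair $(u,\ v-10y)$ run through
$$(\text{bottom};-1,-2),\quad(\text{bottom};1,-2),\quad(\text{top};2,-1),\quad(\text{top};2,1),\quad(\text{bottom};3,2),$$
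shifted by $(5i,5i)$ for successive integers $i$. This is a legal motion in columns $5y-2$ and $5y-1$. The agent starts in the third of these states, at gate $y^*$.

Each state is safe against the multiples of 5. Resting is therefore safe unless $u$ or $v$ lies in some interval $s_r+[2,13]$. Take the 1-walk of Lemma 2(b), and write $y=y_r$ and $y_{r+1}=y+e$, with $e\in\{-1,0,1\}$. Two maneuvers carry $v$ and then $u$ across this interval.

*First maneuver.* Use the coordinates $(u+10y-s_r,\ v-s_r)$. Start from the resting state $(\text{top};-3,-4)$ and remain in the top row. Wait once, move right twice, perform "wait, right" six times, and move left nine times.

The first coordinate stays in $[-3,22]$, so $u$ is clear because of the lower window. The second coordinate takes the values
$$-4,-3,-1,1,2,4,5,7,8,10,11,13,14,16,17,19,$$
so $v\notin O$. The final state $(\text{top};22,19)$ is a resting state at gate $y$.

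*Second maneuver.* Use the coordinates $(u-s_r,\ v-10y-s_r)$. Start from the resting state $(\text{bottom};-1,-2)$ and remain in the bottom row. Move left once, perform "wait, left" six times, and move right $7+5e$ times.

The first coordinate takes the values in the list above from $-1$ onwards, so $u\notin O$. The second stays in $[-2,28]$, so $v$ is clear because of the upper window. The final state $(\text{bottom};19,\ 18+10e)$ is a resting state at gate $y+e$.

Initially $v<s_0-4$. The first maneuver ends with $u=s_r-10y+22<s_r-1$, and the second ends with $v<s_{r+1}-4$. The maneuvers therefore occur in order, and the agent rests between them. It eventually rests at gate $w$, and so it visits $v_g$ before time $T$.

**If $\Phi$ is false.** Suppose that a safe path of any length reaches the column of $v_g$, and stop it at its first arrival there. Neither $u$ nor $v$ ever belongs to $O$.

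*Checkpoints.* Let checkpoint $r$ be the first time, if any, at which $u\ge s_r+16$. To pass a platoon slot $\tau$, the coordinate $u$ must jump from $\tau-1$ to $\tau+1$. Thus $u=s_r+16$ at the checkpoint. Between two consecutive jumps of this kind, the agent must take a step of type $(+1,+1)$. There are five such steps.

No slot in $s_r+[-1,16]$ is clear. Throughout the passage, the agent is therefore in the bottom row and $v$ is clear. Clear slots on opposite sides of an element of $O$ differ by at least 4, so $v$ stays between two consecutive elements of $O$. It takes at least six clear values there. Elements at distance 3 or 5 enclose at most two clear values, so this interval was created by deleting windows.

At the checkpoint, $s_r+17\le v\le s_r+10w+17$. The windows in question must therefore be upper windows of frame $r$. Hence $v\in s_r+10y_r+[-4,29]$ for some $y_r\in Y_r$. Since $v-u=2j+1$, the agent's column satisfies
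$$|j-5y_r|\le10. \tag{1}$$

*Confinement.* Call a time *exceptional* if it is the first or last time of the path, or if $u$ or $v$ is within distance 2 of an irregular slot. We claim that the agent can be in a column $j\equiv2\pmod5$ only at exceptional times.

In such a column, $u\equiv v\pmod 5$. One of them is clear, so at a non-exceptional time both are congruent to 2 or both are congruent to 3. In the first case, the previous residues were $(0,2)$, $(2,0)$, or $(1,1)$. In the second case, the next residues are $(0,3)$, $(3,0)$, or $(4,4)$. Each of these six states has a coordinate in $O$ or has no clear coordinate. All are unsafe, which proves the claim.

We now count the exceptional times. While $u$ is constant, $v$ advances in steps of 2 and avoids $O$. By (F1), it cannot pass two consecutive elements of $O$, since they have different parities. It therefore advances by less than $2g$. Thus $u$ takes any given value at most $g$ times, and by symmetry so does $v$.

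The checkpoints divide the path into stretches. In the stretch after checkpoint $r$, we have $s_r+16\le u\le s_{r+1}+16$ and $u<v\le u+10w$. All slots within distance 2 of $u$ or $v$ thus lie in frames $r$ and $r+1$. For the initial stretch they lie in frames $-1$ and $0$. By (F2), a stretch has at most
$$2\cdot5\cdot2(12\kappa+6)\cdot g+2=K$$
exceptional times. It therefore visits at most $K$ columns congruent to 2 modulo 5, and its column varies by at most $5K+3$.

There is at least one checkpoint, since $y^*\le w-3\Delta$. By (1),
$$5\,|y_{r+1}-y_r|\le5K+23<5\Delta .$$
The same estimate on the first and last stretches shows that $(y_r)$ starts within $\Delta$ of $y^*$ and ends within $\Delta$ of $w$. This contradicts Lemma 2(c). The conclusions for the three problems follow as in Theorem 1. □

### Proof of Theorem 3

Given a CNF formula $\varphi$ with $m$ variables, quantify all variables existentially and apply either reduction. The numbers $|V|$, $|D|$, $P$, and $\Lambda$ are polynomial in $|\varphi|$, and $T=(2^mP+1)\Lambda$. An algorithm with the stated running time would decide satisfiability in time $2^{(1-\varepsilon)m}|\varphi|^{O(1)}$, contradicting SETH. □
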